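\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bbm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}

\title{Deriving the error exponent of $s$-hypothesis testing\\ from an orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $s$-hypothesis testing between two states $\rho$ and $\sigma$ of a finite-dimensional quantum system, the type II error probability is minimised over the tests whose type I error probability is at most its $s$-th power. Salzmann and Datta deduced from the quantum Hoeffding bound that, for every $s>0$, the optimal error exponent of this task is a divergence $\xi_s(\rho\|\sigma)$. We give a short proof of their theorem from first principles, with no assumption on the supports of the states. The main step turns an arbitrary operator into a test by means of one orthogonal projection. The rest is a rescaling of the two states and an application of Jensen's inequality. The proof uses neither the Hoeffding nor the Chernoff bound, no operator monotone functions and no large deviation theorem. For non-orthogonal states it also gives explicit upper and lower bounds for every number of copies.
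\end{abstract}

\section{Introduction}

A quantum system with finite-dimensional Hilbert space $\cH$ has been prepared in one of two known states, $\rho$ or $\sigma$, and an observer has to decide which. A strategy is described by a \emph{test}, i.e.~an operator $0\le\Lambda\le\1$ representing the answer ``$\rho$''. Its \emph{type I} and \emph{type II} error probabilities are $\alpha(\Lambda):=\Tr((\1-\Lambda)\rho)$ and $\beta(\Lambda):=\Tr(\Lambda\sigma)$. Given $n$ copies of the system, one asks for the best exponential rate at which the errors can be made to decay. If $\alpha$ need only stay below a fixed threshold in $(0,1)$, the best rate for $\beta$ is the Umegaki relative entropy \cite{HP,ON}. If the two errors count equally, it is the quantum Chernoff divergence \cite{Aud,NS}.

Salzmann and Datta \cite{SD} joined these two settings by a family of tasks called \emph{$s$-hypothesis testing}. For $s,C>0$ they considered the quantities
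\begin{align}
Q_C^{(s)}(\rho\|\sigma)&:=\min\left\{\beta(\Lambda)\,\Big|\,\alpha(\Lambda)\le C\beta(\Lambda)^s,\ 0\le\Lambda\le\1\right\},\label{eq:Q}\\
p^{(s)}_{\err}(\rho,\sigma)&:=\min_{0\le\Lambda\le\1}\left(\alpha(\Lambda)^{1/s}+\beta(\Lambda)\right),\label{eq:p}
\end{align}
with $Q^{(s)}:=Q_1^{(s)}$. Their main theorem says that, on many copies, all of these decay at the rate\footnote{Logarithms are natural and $\log0=-\infty$. The zeroth power of a positive semi-definite operator is the projector onto its support, so that $t\mapsto\Tr(\rho^t\sigma^{1-t})$ is continuous on $[0,1]$. The convention $\rho^0=\sigma^0=\1$ gives the same supremum, since the quotient is then zero at the endpoints and non-negative in between.}
\begin{align}\label{eq:xi}
\xi_s(\rho\|\sigma):=\sup_{0\le t\le1}\frac{-\log\Tr\left(\rho^t\sigma^{1-t}\right)}{1-t+st}.
\end{align}

Let us recall what this result has so far depended on. The proof in \cite{SD} shows that \eqref{eq:Q} and \eqref{eq:p} agree up to constant factors, identifies $\xi_s$ as the point at which the quantum Hoeffding bound crosses a line of slope $s$, and then invokes both halves of that bound. The achievability half, due to Hayashi \cite{Hay}, rests on the trace inequality of Audenaert \emph{et al.}~\cite{Aud}. The shortest proof of this inequality known to us is Ozawa's (see \cite{JOPS}), which deduces it from the L\"owner--Heinz theorem on the operator monotonicity of fractional powers. The converse half, due to Nagaoka \cite{Nag}, combines Cram\'er's large deviation theorem with the inequality of Nussbaum and Szko\l a \cite{NS}, which bounds the quantum error from below by half of a classical one.

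Recently, Cheng and Liu \cite[Theorem 4.2]{CL} showed that the quantum error is also at most twice this classical error, and their bound can take the place of the trace inequality. Its proof uses a supremum formula for a harmonic mean, a trace identity for the noncommutative minimum and the operator monotonicity of the inverse. They also obtain it with the constant $4$ from the quantum union bound \cite[Theorem 3.1]{CL}. This leads us to ask: \emph{how much of this machinery does the exponent of $s$-hypothesis testing require?}

We show that only the short argument of Nussbaum and Szko\l a needs to be kept, and we reproduce it in full. The operator inequalities are replaced by the fact that an orthogonal projection does not increase norms. The large deviation theorem is replaced by Jensen's inequality, in a form which needs no separate treatment of the endpoints in \eqref{eq:xi}. The Hoeffding bound and the comparison between \eqref{eq:Q} and \eqref{eq:p} are not needed at all. Accordingly, all citations below are for attribution only.

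\subsection*{Main result and layout of the paper}

All Hilbert spaces are finite-dimensional, and states may have any rank.

\begin{itemize}
\item We give a self-contained proof of the following theorem.
\begin{theorem}[Salzmann and Datta \cite{SD}]\label{thm:main}
Let $\rho,\sigma$ be states on $\cH$ and let $s>0$. Then
\begin{align*}
\lim_{n\to\infty}\frac{-\log Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})}{n}=\xi_s(\rho\|\sigma).
\end{align*}
\end{theorem}
It is the case $C=1$ of Theorem~\ref{thm:general} in Section~\ref{sec:exponent}, which covers $Q_C^{(s)}$ and $p_{\err}^{(s)}$ as in \cite[Theorem 7]{SD} and adds bounds for finite $n$ when the states are not orthogonal.
\item Section~\ref{sec:overlap} contains the only noncommutative part of the argument. There we construct a test from an arbitrary operator (Lemma~\ref{lem:projection}), and use it to obtain the bounds of \cite{NS} and \cite{CL} from a single sum of squares (Lemma~\ref{lem:oneshot}). We are not aware of an earlier statement of Lemma~\ref{lem:projection}, and it is the main source of the simplification.
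\end{itemize}

\section{A classical overlap of two positive operators: $N(A,B)$}\label{sec:overlap}

Let $A=\sum_ia_i\kb{e_i}$ and $B=\sum_jb_j\kb{f_j}$ be positive semi-definite operators, written in orthonormal eigenbases. Following Nussbaum and Szko\l a \cite{NS}, consider
\begin{align}\label{eq:N}
N(A,B):=\sum_{i,j}\min\{a_i,b_j\}\,|\langle e_i|f_j\rangle|^2 .
\end{align}
Grouping equal eigenvalues shows that the choice of eigenbases does not matter. One can read $N(A,B)$ as the weighted error of a fictitious observer who sees both labels $i,j$ and answers ``$A$'' when $a_i>b_j$. The operator expressing this rule (see \eqref{eq:X} below) is in general not self-adjoint, and so it is not a test. The following lemma repairs this at the cost of a factor of $2$. Its proof adapts von Neumann's device of projecting onto the graph of an operator \cite{vN}.

\begin{lemma}[From operators to tests]\label{lem:projection}
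Let $X,Y$ be any operators on $\cH$ with $X+Y=\1$. Then there is a test $\Lambda$ such that for all $v\in\cH$
\begin{align}\label{eq:projection}
\langle v|\Lambda|v\rangle\le2\|Xv\|^2\qquad\text{and}\qquad\langle v|(\1-\Lambda)|v\rangle\le2\|Y^\dagger v\|^2 .
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\cH\oplus\cH$ onto $\cM:=\{(X^\dagger u,-Y^\dagger u)\,|\,u\in\cH\}$, and let $\Lambda$ be its upper left block. Then
\begin{align*}
\langle v|\Lambda|v\rangle=\|\Pi(v,0)\|^2,\qquad\langle v|(\1-\Lambda)|v\rangle=\|(\1-\Pi)(v,0)\|^2,
\end{align*}
so $\Lambda$ is a test. Decompose $(v,0)$ in two ways:
\begin{align*}
(v,0)=(Yv,Xv)+(Xv,-Xv)=(X^\dagger v,-Y^\dagger v)+(Y^\dagger v,Y^\dagger v).
\end{align*}
The vector $(Yv,Xv)$ is orthogonal to $\cM$ because $XY=YX$. Hence $\|\Pi(v,0)\|\le\|(Xv,-Xv)\|$. The vector $(X^\dagger v,-Y^\dagger v)$ lies in $\cM$. Hence $\|(\1-\Pi)(v,0)\|\le\|(Y^\dagger v,Y^\dagger v)\|$. Squaring gives \eqref{eq:projection}.
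\end{proof}

In the next lemma, the lower bound and the argument for it are from \cite{NS}. The upper bound is that of \cite{CL}, with a different proof.

\begin{lemma}\label{lem:oneshot}
Positive semi-definite operators $A,B$ on $\cH$ satisfy
\begin{align}\label{eq:oneshot}
\frac12N(A,B)\le\min_{0\le\Lambda\le\1}\Big(\Tr((\1-\Lambda)A)+\Tr(\Lambda B)\Big)\le2N(A,B).
\end{align}
\end{lemma}

\begin{proof}
For any operator $X$, put $Y=\1-X$ and
\begin{align*}
F(X):=\sum_ia_i\|Y^\dagger e_i\|^2+\sum_jb_j\|Xf_j\|^2=\sum_{i,j}\Big(a_i|\langle e_i|Y|f_j\rangle|^2+b_j|\langle e_i|X|f_j\rangle|^2\Big).
\end{align*}
Note that the two matrix elements in each term add up to $\langle e_i|f_j\rangle$.

For the upper bound take
\begin{align}\label{eq:X}
X=\sum_{i,j:\ a_i>b_j}|e_i\rangle\langle e_i|f_j\rangle\langle f_j|,
\end{align}
for which $F(X)=N(A,B)$. Applying \eqref{eq:projection} to the vectors $e_i$ and $f_j$ shows that the test from Lemma~\ref{lem:projection} has $\Tr((\1-\Lambda)A)+\Tr(\Lambda B)\le2F(X)$.

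For the lower bound let $\Lambda$ be any test. Then $\Lambda\ge\Lambda^2$ and $\1-\Lambda\ge(\1-\Lambda)^2$, so $\Tr((\1-\Lambda)A)+\Tr(\Lambda B)\ge F(\Lambda)$. Moreover $F(\Lambda)\ge\frac12N(A,B)$, because $a|z|^2+b|z'|^2\ge\frac12\min\{a,b\}|z+z'|^2$ for $a,b\ge0$ and $z,z'\in\mathbb{C}$.
\end{proof}

\begin{remark}
Although we do not need a formula for it, the test of Lemma~\ref{lem:projection} is $\Lambda=X^\dagger(XX^\dagger+YY^\dagger)^{-1}X$. The choice $X=Y=\1/2$ shows that the constant $2$ in \eqref{eq:projection} cannot be lowered. For $X$ as in \eqref{eq:X}, vectors of the form $X^\dagger e_i$ already occur in the work of Li \cite{Li}, whose test is the projector onto their span.
\end{remark}

\section{The optimal error exponent of $s$-hypothesis testing}\label{sec:exponent}

In this section we apply Lemma~\ref{lem:oneshot} to tensor powers of rescaled states. Exponential weights of this kind are standard (see e.g.~\cite{AMV,Nag}). Here the definition of $\xi_s$ tells us which weights to take, namely those for which $N$ neither grows nor decays exponentially. The proof of this uses the classical method of exponential tilting \cite{Che}, with a variance estimate in the spirit of Shannon, Gallager and Berlekamp \cite{SGB}.

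\begin{lemma}\label{lem:tilt}
Let $s>0$ and let $\rho,\sigma$ be states with $\Tr(\rho\sigma)>0$. Then $\xi:=\xi_s(\rho\|\sigma)$ is finite, and there is a constant $V\ge0$ such that $A:=e^{s\xi}\rho$ and $B:=e^{\xi}\sigma$ satisfy
\begin{align}\label{eq:tilt}
e^{-\sqrt{nV}}\le N(A^{\otimes n},B^{\otimes n})\le1\qquad\text{for all }n\ge1.
\end{align}
\end{lemma}

\begin{proof}
The trace and the denominator in \eqref{eq:xi} are positive and continuous on $[0,1]$. Thus $\xi$ is finite and is attained at some $\tau\in[0,1]$. Equivalently,
\begin{align}\label{eq:g}
g(t):=\Tr(A^tB^{1-t})=e^{(1-t+st)\xi}\,\Tr(\rho^t\sigma^{1-t})\ge1=g(\tau)\qquad\text{for all }t\in[0,1].
\end{align}
In the notation of \eqref{eq:N}, let $\Omega$ be the set of pairs $(i,j)$ with $a_ib_j\langle e_i|f_j\rangle\ne0$, and define on $\Omega$
\begin{align*}
\mu(i,j):=a_i^\tau b_j^{1-\tau}|\langle e_i|f_j\rangle|^2,\qquad Z(i,j):=\log(a_i/b_j).
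\end{align*}
Since $g(\tau)=1$, the weights $\mu$ form a probability distribution, under which $g(t)=\E\,e^{(t-\tau)Z}$. Let $m=g'(\tau)$ and $V$ be the mean and variance of $Z$. By \eqref{eq:g}, the derivative of $g$ at $\tau$ in the direction of any point of $[0,1]$ is non-negative. So, whether or not $\tau$ is an endpoint,
\begin{align}\label{eq:firstorder}
(t-\tau)\,m\ge0\qquad\text{for all }t\in[0,1].
\end{align}

Now evaluate $N(A^{\otimes n},B^{\otimes n})$ in the product eigenbases. Only strings of $n$ pairs from $\Omega$ contribute. Using $\min\{a,b\}=\min_{0\le t\le1}a^tb^{1-t}$ for $a,b>0$, we get
\begin{align}\label{eq:exact}
N(A^{\otimes n},B^{\otimes n})=\sum_{\omega\in\Omega^n}\,\min_{0\le t\le1}\,\prod_{k=1}^n\mu(\omega_k)\,e^{(t-\tau)Z(\omega_k)}=\E\min_{0\le t\le1}e^{(t-\tau)S_n},
\end{align}
where $S_n$ is a sum of $n$ independent copies of $Z$. Choosing $t=\tau$ gives the upper bound in \eqref{eq:tilt}. For the lower bound, \eqref{eq:firstorder} gives $(t-\tau)S_n\ge(t-\tau)(S_n-nm)\ge-|S_n-nm|$ for all $t\in[0,1]$. By the Jensen and Cauchy--Schwarz inequalities, \eqref{eq:exact} is therefore at least $e^{-\E|S_n-nm|}\ge e^{-\sqrt{nV}}$.
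\end{proof}

It remains to read off the exponent. We do so for all the quantities in \eqref{eq:Q} and \eqref{eq:p} at once.

\begin{theorem}\label{thm:general}
Let $\rho,\sigma$ be states on $\cH$, let $s,C>0$ and write $\xi=\xi_s(\rho\|\sigma)$. Then
\begin{align}\label{eq:limits}
\lim_{n\to\infty}\frac{-\log Q_C^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})}{n}=\lim_{n\to\infty}\frac{-\log p_{\err}^{(s)}(\rho^{\otimes n},\sigma^{\otimes n})}{n}=\xi.
\end{align}
If moreover $\Tr(\rho\sigma)>0$, then with $V$ from Lemma~\ref{lem:tilt} and $\eta_n:=\frac14e^{-\sqrt{nV}}$ we have for all $n\ge1$
\begin{align}
\min\left\{\eta_n,(\eta_n/C)^{1/s}\right\}&\le e^{n\xi}\,Q_C^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})\le\max\left\{2,(2/C)^{1/s}\right\},\label{eq:Qbounds}\\
\min\left\{\eta_n,\eta_n^{1/s}\right\}&\le e^{n\xi}\,p_{\err}^{(s)}(\rho^{\otimes n},\sigma^{\otimes n})\le2+2^{1/s}.\label{eq:pbounds}
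\end{align}
\end{theorem}

\begin{proof}
If $\Tr(\rho\sigma)=0$, the supports are orthogonal. The projector onto the support of $\rho^{\otimes n}$ then makes no error of either type, and all three terms in \eqref{eq:limits} are $+\infty$. So let $\Tr(\rho\sigma)>0$. As $\frac1n\log\eta_n\to0$, it is enough to prove \eqref{eq:Qbounds} and \eqref{eq:pbounds}.

For a test $\Lambda$ on $\cH^{\otimes n}$ consider the rescaled errors
\begin{align*}
x:=e^{ns\xi}\,\Tr((\1-\Lambda)\rho^{\otimes n})=\Tr((\1-\Lambda)A^{\otimes n}),\qquad y:=e^{n\xi}\,\Tr(\Lambda\sigma^{\otimes n})=\Tr(\Lambda B^{\otimes n}).
\end{align*}
The middle term of \eqref{eq:Qbounds} is the minimum of $y$ over the tests with $x\le Cy^s$, which we call feasible. The middle term of \eqref{eq:pbounds} is the minimum of $x^{1/s}+y$ over all tests. By Lemmas~\ref{lem:oneshot} and~\ref{lem:tilt},
\begin{align}\label{eq:xy}
2\eta_n\le\min_{0\le\Lambda\le\1}(x+y)\le2.
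\end{align}

For achievability, \eqref{eq:xy} provides a test $\Lambda_n$ with $x,y\le2$, which gives the upper bound in \eqref{eq:pbounds}. Put $K:=\max\{2,(2/C)^{1/s}\}$. The test $\1$ has $x=0$ and is therefore feasible. If it has $y\le K$, the upper bound in \eqref{eq:Qbounds} follows. If not, some convex combination of $\Lambda_n$ and $\1$ has $y=K$. This combination is feasible, since it has $x\le2\le CK^s$, and the bound follows again.

For the converse, \eqref{eq:xy} shows that every test has $y\ge\eta_n$ or $x\ge\eta_n$. This gives the lower bound in \eqref{eq:pbounds}. For a feasible test the second alternative implies $y\ge(\eta_n/C)^{1/s}$, which gives the lower bound in \eqref{eq:Qbounds}.
\end{proof}

\begin{remark}
The factor $e^{-\sqrt{nV}}$ was chosen for the brevity of its proof, and we do not claim that it is sharp. For the Bayesian error with fixed priors, the prefactor is known to be of order $n^{-1/2}$ under additional regularity conditions \cite{CL,NBHWX}.
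\end{remark}

\end{document}
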